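# A Tight Trade-off between Instantiation Size and Resolution Length for a Family of Non-Flat ABA Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehtonen, Rapberger, Toni, Ulbricht and Wallner (2024) decide credulous acceptance in non-flat *assumption-based argumentation (ABA)* by instantiating arguments, discarding redundant ones, and calling a SAT solver. We ask how far this method can be improved by a better choice of arguments. We keep their encodings of complete and stable semantics and measure the solver's work by the length of resolution refutations. For a family of atomic frameworks of size $O(n^3)$ we determine the answer: for $4\le k\le\sqrt{n/\log n}$, the best instantiation that contains the non-redundant core and has at most $n^k$ arguments has refutation length $2^{\Theta(n/k)}$. The optimal sum of size and length is therefore $2^{\Theta(\sqrt{n\log n})}$. Attaining it takes $2^{\Omega(\sqrt{n\log n})}$ redundant arguments, although the core has only $O(n^3)$ arguments. On a second family, each of the three redundancy notions alone raises the refutation length from polynomial to exponential. Under stable semantics, we also obtain exponential separations in both directions between instantiation and a direct encoding by program completion.

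## 1 Introduction

Assumption-based argumentation (ABA) [5] builds arguments from rules and defeasible assumptions. In *non-flat* ABA, rules may also derive assumptions. Ulbricht et al. [19] showed that such an ABA framework (ABAF) can be instantiated as a bipolar argumentation framework (BAF). Lehtonen et al. [13] turned this into an algorithm with two phases: generate arguments, then reason on the BAF with a SAT solver.

The theory of this approach has concentrated on the first phase. Flat ABAFs admit polynomial instantiations after rewriting [14]. For non-flat ABAFs, polynomial instantiations with tractable verification would collapse the polynomial hierarchy [13]. Lehtonen et al. therefore identify three kinds of redundant arguments, whose removal leaves the *non-redundant core*. For *atomic* ABAFs the core has linearly many arguments. Their implementation removes two of the kinds and leaves the third, assumption redundancy, to future work.

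Arguments also affect the second phase. Each one gives the solver a variable for the conjunction of its assumptions, and the solver can learn clauses over these variables. An argument that has no effect on the extensions may thus shorten the proof that a query is not accepted.

In this paper we quantify this effect. We use resolution length, which bounds from below the running time of clause-learning solvers that introduce no new variables [3]. Conversely, such solvers can follow any resolution refutation with polynomial overhead, given suitable decisions and restarts [15]. Our upper bounds concern the existence of refutations, and do not say that a given heuristic finds them.

For the SAT encodings of [13], and instantiations that contain the core, we prove the following.

- We give atomic ABAFs $D_n$ for which every choice of at most $n^k$ arguments requires length $2^{\Omega(n/k)}$, for $k\le\sqrt{n/\log n}$. The bound survives the addition of arbitrary rules for auxiliary non-assumption atoms. *(Section 3.1)*
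- We match this bound for every $k\ge4$ in that range. On $D_n$, both keeping and removing all assumption redundant arguments are far from optimal. *(Section 3.2)*
- On a second atomic family, each redundancy notion by itself turns polynomial length into exponential length. *(Section 3.3)*
- Under stable semantics, instantiation can be exponentially better than a direct encoding by completion. It can also be exponentially worse for every choice of arguments, even when the core is polynomial. *(Section 4)*

The closest earlier work is by Järvisalo and Oikarinen [11], who showed that redundant rules can shorten proofs in answer set programming exponentially. Variables for conjunctions correspond to $k$-DNF resolution [1], and our second family is a transfer of the separation of Segerlind et al. [18]. Trade-offs between line size and length are known for bounded-depth Frege systems [17, 10]. For instance, Håstad [10] shows that depth-$d$ refutations of the matching principle on the odd $N\times N$ grid, with lines of size $M$, need $2^{N/(\log M)^{O(d)}}$ lines. These results cover stronger proof systems, but their exponent is at most the square root of the number of points. Our trade-off needs the exponent $n/k$ on $n$ points.

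## 2 Background

We follow [13]. We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

**Assumption-based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ has a finite set $\mathcal L$ of atoms, a set $\mathcal R$ of rules $p\gets p_1,\dots,p_j$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. It is *atomic* if all rule bodies consist of assumptions.

An *argument* $z=(S\vdash p)$ is witnessed by a finite tree of rule applications with root $p$ whose assumption leaves form the set $asms(z)=S$. We identify arguments with the same $S$ and $p$. The closure $cl(S)$ consists of the assumptions derivable from subsets of $S$, and $S$ is *closed* if $cl(S)=S$. The set $S$ *attacks* $T$ if a subset of $S$ derives $\overline b$ for some $b\in T$. It *defends* $a$ if it attacks every closed set that attacks $\{a\}$.

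A closed set that does not attack itself is *complete* if it consists of exactly the assumptions it defends. It is *stable* if it attacks every assumption outside it. A query is *credulously accepted* under a semantics if some set of the respective kind derives it.

**Instantiation and Redundancy.** The BAF $\mathcal F_D$ consists of all arguments of $D$. In it, $S\vdash p$ *attacks* $T\vdash q$ if $p=\overline b$ for some $b\in T$, and *supports* $\{a\}\vdash a$ if $a\in cl(S)$. A tree for $S\vdash p$ is

- *derivation redundant* if $S'\vdash p$ for some $S'\subsetneq S$;
- *expendable* if $p$ is neither an assumption nor a contrary;
- *assumption redundant* if an inner node other than its root is an assumption.

The *core* consists of the arguments that have a tree with none of these properties. We call the restriction of $\mathcal F_D$ to any superset of the core a *selection* of $D$. We write $|\mathcal F|$ for the number of arguments of a selection $\mathcal F$. In all ABAFs below, the core contains $\{a\}\vdash a$ for every assumption $a$.

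**SAT Encodings.** Fix a selection and a query. Let $att(z)$ be the set of attackers of $z$. Let $ctr(w)$ be the set of arguments that attack $w$ or an argument supported by $w$. The encodings of [13] have a variable $x_z$ for each argument $z$. We write $x_a$ when $z$ is $\{a\}\vdash a$. Both encodings contain

- (cf) $\neg x_w\vee\neg x_z$ for $w\in att(z)$;
- (cl) $\neg x_z\vee x_{z'}$ whenever $z$ supports $z'$;
- (q) the disjunction of all $x_z$ such that $z$ concludes the query.

The stable encoding adds, for each $z$,

- (st) $x_z\vee\bigvee_{w\in att(z)}x_w$.

The complete encoding instead adds, for each $z$,

- (sd) $\neg x_z\vee\bigvee_{d\in ctr(w)}x_d$ for $w\in att(z)$;
- (df) $x_z\vee\bigvee_{w\in att(z)}\neg y_w$;
- (y) the clauses of $y_w\leftrightarrow\bigvee_{d\in ctr(w)}x_d$ for $w\in att(z)$.

Here (df) and (y) are the usual clausal form of the formula *defended* of [13].

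**Resolution.** A *refutation* of a CNF $\Phi$ is a sequence of clauses ending in the empty clause. Each clause belongs to $\Phi$ or is $A\vee B$ for earlier clauses $A\vee x$ and $B\vee\neg x$. Let $len(\Phi)$ be the least length of a refutation. We use two standard facts. Allowing supersets of clauses, or tautologies as initial clauses, does not reduce $len$. Substituting literals or constants for variables does not increase it.

Throughout, $\sigma\in\{com,stb\}$. We write $len_\sigma(\mathcal F)$ for the refutation length of the encoding, and put
$$cost_\sigma(\mathcal F)=|\mathcal F|+len_\sigma(\mathcal F).$$
By the next lemma, it suffices to prove lower bounds for stable semantics and upper bounds for complete semantics. All proofs are in the appendix.

**Lemma 2.1.** *Every selection $\mathcal F$ satisfies $len_{stb}(\mathcal F)\le3\,len_{com}(\mathcal F)$.*

## 3 Argument Selection in Theory

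Our main family asks whether an odd number $n$ of points can be paired up. An *edge* is a two-element subset of $[n]$. Two edges *clash* if they share exactly one point. A *matching* is a set of edges without a clash.

**Definition 3.1.** For odd $n\ge3$, the assumptions of $D_n$ are all edges, $u_1,\dots,u_n$, and $g_0,\dots,g_n$. Each has its own fresh contrary. The rules are
$$
\begin{aligned}
\overline e&\gets f &&\text{for clashing edges } e,f,\\
\overline{u_p}&\gets e &&\text{for } p\in e,\\
\overline{g_q}&\gets u_p &&\text{for } p\le q,\\
g_p&\gets g_{p-1},e &&\text{for } p\in e.
\end{aligned}
$$
The query is $g_n$.

We read $u_p$ as "$p$ has no partner" and $g_p$ as "the first $p$ points have partners". A set that defends $g_n$ has an edge at every point. Since $n$ is odd, two of these edges clash, so the query is not accepted.

The ABAF $D_n$ is atomic. Its core has one argument per assumption and one per rule, at most $2n^3$ in total. All other arguments chain several rules of the last kind and are assumption redundant.

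**Example 3.2.** In $D_5$, the argument $\{g_0,\{1,4\},\{2,3\}\}\vdash g_3$ passes through $g_1$ and $g_2$, so it is not in the core. If it is selected, one variable expresses that $1$ is paired with $4$ and $2$ with $3$.

### 3.1 A Lower Bound for All Selections

One might try to obtain more useful arguments by adding rules. An *inert extension* of $D_n$ adds any number of fresh atoms, none of them an assumption or a contrary, and any rules whose heads are fresh atoms. This leaves the core unchanged, but it can provide an argument for every set of assumptions. We count $D_n$ as an inert extension of itself.

**Theorem 3.3.** *There is $\varepsilon>0$ such that the following holds for all sufficiently large odd $n$ and all integers $1\le k\le\sqrt{n/\log n}$. If $\mathcal F$ is a selection of an inert extension of $D_n$ and $|\mathcal F|\le n^k$, then*
$$len_\sigma(\mathcal F)\ge2^{\varepsilon n/k}.$$

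The proof pairs up all but $\Theta(n/k)$ points at random. The remaining points may only be paired along a fixed expanding graph of degree at most four. The random choice disposes of arguments with many edges. The bounded degree lets a switching lemma handle the other arguments while losing only a constant factor in the exponent.

### 3.2 Towards Optimal Selections

The upper bound starts from the fact that the encoding makes each argument an abbreviation for its assumptions.

**Lemma 3.4.** *Let $\mathcal F$ be a selection containing $\{a\}\vdash a$ for all assumptions $a$. For each argument $z$ of $\mathcal F$, the clauses of $x_z\leftrightarrow\bigwedge_{a\in asms(z)}x_a$ can be derived from the complete encoding in $O(|\mathcal F|^2)$ steps.*

We cut $[n]$ into intervals of about $k$ points and select the chains that span one interval. A refutation can then count modulo 2 while recording only one bit per interval.

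**Theorem 3.5.** *For odd $n$ and integers $4\le k\le\sqrt{n/\log n}$, there is a selection $\mathcal F$ of $D_n$ with $|\mathcal F|\le n^k$ and $len_\sigma(\mathcal F)\le2^{O(n/k)}$.*

The constants in Theorems 3.3 and 3.5 do not depend on $k$. Hence, for a budget of $M=n^k$ arguments in this range, the best attainable length $L$ satisfies
$$\log M\cdot\log L=\Theta(n\log n).$$

**Corollary 3.6.** *For $D_n$ the following holds.*

1. *The core has cost $2^{\Theta(n)}$.*
2. *Removing only derivation redundant and expendable arguments leaves $2^{\Omega(n\log n)}$ arguments.*
3. *The least cost of a selection is $2^{\Theta(\sqrt{n\log n})}$.*
4. *Selections of cost $2^{O(\sqrt{n\log n})}$ have $2^{\Omega(\sqrt{n\log n})}$ arguments outside the core.*

Item 2 describes the implementation of [13], and item 1 describes its proposed refinement. By items 3 and 4, the best instantiation consists almost entirely of arguments that this refinement would delete.

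### 3.3 The Individual Redundancy Notions

On $D_n$, even the best selection has superpolynomial cost. Removing redundant arguments can also make an easy instance hard, and any one of the three notions suffices.

**Theorem 3.7.** *There are atomic ABAFs $E_n$ of size $n^{O(1)}$, each with a query, such that $cost_\sigma(\mathcal F_{E_n})=n^{O(1)}$ and the following holds. If $\mathcal F$ results from $\mathcal F_{E_n}$ by removing all derivation redundant, or all expendable, or all assumption redundant arguments, then $len_\sigma(\mathcal F)\ge2^{n^{\Omega(1)}}$.*

## 4 Instantiation-based and Direct Reasoning

Under stable semantics, the direct approach of [13] makes one call to an answer set solver. For acyclic rule sets we model it by Clark's completion [8, 9], with equivalent variables identified. The CNF $dir(D)$ has a variable $v_p$ per atom and a variable $v_r$ per rule. It asserts the query and contains the clauses of
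$$
\begin{aligned}
&v_r\leftrightarrow\textstyle\bigwedge_{p\in body(r)}v_p,\qquad v_r\to v_{head(r)} &&(r\in\mathcal R),\\
&v_p\to\textstyle\bigvee_{r:\,head(r)=p}v_r &&(p\in\mathcal L\setminus\mathcal A),\\
&v_a\leftrightarrow\neg v_{\overline a} &&(a\in\mathcal A).
\end{aligned}
$$
Its models correspond to the stable sets that derive the query.

**Theorem 4.1.**

1. *The ABAFs $E_n$ are acyclic, and they satisfy $cost_{stb}(\mathcal F_{E_n})=n^{O(1)}$ and $len(dir(E_n))\ge2^{n^{\Omega(1)}}$.*
2. *There are acyclic inert extensions $D_n^+$ of $D_n$, of size $O(n^3)$, with $len(dir(D_n^+))=O(n^4)$. Every selection $\mathcal F$ of $D_n^+$ has $cost_{stb}(\mathcal F)\ge2^{\Omega(\sqrt{n\log n})}$.*

The experiments of [13] favour the direct approach under stable semantics, which the authors attribute to the cost of constructing arguments. Item 2 exhibits a further obstacle. The core of $D_n^+$ is small, but no small set of arguments can replace the intermediate atoms that the direct encoding retains. Item 1 shows that the advantage can also be reversed.

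## 5 Conclusion

We determined, up to constant factors in the exponent, how much the choice of arguments can shorten resolution refutations on a family of atomic ABAFs. On this family, minimizing the number of arguments and minimizing the total cost lead to very different instantiations.

The bounds concern selections and the encodings of Section 2. They do not cover translations that introduce new assumptions, or solvers stronger than resolution. Two questions remain. Can useful redundant arguments be found during search, for example from learned clauses? And does a trade-off of the same kind hold for the abstraction refinement algorithm of [13]?

## References

[1] A. Atserias, M. L. Bonet. On the automatizability of resolution and related propositional proof systems. *Inf. Comput.* 189, 2004.

[2] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[3] P. Beame, H. Kautz, A. Sabharwal. Towards understanding and harnessing the potential of clause learning. *J. Artif. Intell. Res.* 22, 2004.

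[4] B. Bollobás. The isoperimetric number of random regular graphs. *Eur. J. Comb.* 9, 1988.

[5] A. Bondarenko, P. M. Dung, R. Kowalski, F. Toni. An abstract, argumentation-theoretic approach to default reasoning. *Artif. Intell.* 93, 1997.

[6] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM* 48, 2001.

[7] J. Buresh-Oppenheim, P. Beame, T. Pitassi, R. Raz, A. Sabharwal. Bounded-depth Frege lower bounds for weaker pigeonhole principles. *SIAM J. Comput.* 34, 2004.

[8] K. Clark. Negation as failure. In *Logic and Data Bases*, 1978.

[9] F. Fages. Consistency of Clark's completion and existence of stable models. *Methods Log. Comput. Sci.* 1, 1994.

[10] J. Håstad. On small-depth Frege proofs for PHP. FOCS 2023; arXiv:2401.15683.

[11] M. Järvisalo, E. Oikarinen. Extended ASP tableaux and rule redundancy in normal logic programs. *Theory Pract. Log. Program.* 8, 2008.

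[12] J. Krajíček, P. Pudlák, A. Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Struct. Algorithms* 7, 1995.

[13] T. Lehtonen, A. Rapberger, F. Toni, M. Ulbricht, J. P. Wallner. Instantiations and computational aspects of non-flat assumption-based argumentation. IJCAI 2024; arXiv:2404.11431.

[14] T. Lehtonen, A. Rapberger, M. Ulbricht, J. P. Wallner. Argumentation frameworks induced by assumption-based argumentation: relating size and complexity. KR 2023.

[15] K. Pipatsrisawat, A. Darwiche. On the power of clause-learning SAT solvers as resolution engines. *Artif. Intell.* 175, 2011.

[16] T. Pitassi, P. Beame, R. Impagliazzo. Exponential lower bounds for the pigeonhole principle. *Comput. Complex.* 3, 1993.

[17] T. Pitassi, P. Ramakrishnan, L.-Y. Tan. Tradeoffs for small-depth Frege proofs. FOCS 2021; arXiv:2111.07483.

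[18] N. Segerlind, S. Buss, R. Impagliazzo. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM J. Comput.* 33, 2004.

[19] M. Ulbricht, N. Potyka, A. Rapberger, F. Toni. Non-flat ABA is an instance of bipolar argumentation. AAAI 2024; arXiv:2305.12453.

## A Omitted Proofs of Sections 2 and 3.1

*Proof of Lemma 2.1.* Substitute $\neg x_w$ for $y_w$ in a refutation of the complete encoding. Then (df) becomes (st). The long clause of (y) becomes a superset of (st) for $w$. A short clause of (y) becomes $\neg x_d\vee\neg x_w$ with $d\in ctr(w)$, which is a clause (cf) or a resolvent of (cf) and (cl). Finally, (sd) is a superset of the resolvent of $\neg x_w\vee\neg x_z$ and (st) for $w$. So each initial clause is replaced by at most three clauses. ∎

We derive Theorem 3.3 from a general statement about matchings. A matching $\mu$ *covers* $P\subseteq[n]$ if every $p\in P$ lies on an edge of $\mu$. We denote this edge by $\mu(p)$. The matching is a *minimal cover* of $P$ if, in addition, each of its edges meets $P$.

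**Definition A.1.** A *$k$-local interpretation* of a CNF gives each variable $x$ a *scope* $P_x\subseteq[n]$ with $|P_x|\le k$, and a truth value under each minimal cover of $P_x$. The *terms* of a literal are the minimal covers under which it is true. The terms of a clause are those of its literals. A matching *satisfies* a literal or clause if it includes one of its terms.

Terms have at most $k$ edges. A variable with empty scope is a constant.

**Proposition A.2.** *Let $n$ be odd and sufficiently large, and let $1\le k\le2\sqrt{n/\log n}$. Let $\Phi$ be a CNF with a $k$-local interpretation, and let $\mathcal X$ be a set of at most $n^{k/2}$ matchings with $k$ edges each. Suppose that each clause $C$ of $\Phi$ has a set $P_C$ of at most $2k$ points such that every matching that covers $P_C$ and includes no member of $\mathcal X$ satisfies $C$. Then $len(\Phi)\ge2^{\Omega(n/k)}$, with an absolute constant.*

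The proof uses two lemmas. The first is the familiar local consistency of parity constraints on expanders (cf. [6]), expressed through matchings by a standard gadget.

**Lemma A.3.** *There is $\gamma>0$ such that for every sufficiently large $m\equiv1\pmod 6$ there are a graph $H$, with $m$ vertices and degree at most 4, and a non-empty family of "good" matchings of $H$ with the following properties.*

1. *Subsets of good matchings are good.*
2. *If $\pi$ is good, $|\pi|+1\le\gamma m$, and $\pi$ does not cover the vertex $w$, then some good matching $\pi\cup\{f\}$ covers $w$.*

*Proof.* Write $m=3\ell+1$ with $\ell$ even. By [4], for an absolute constant $\eta>0$ and all large even $\ell$, there is a cubic graph $X$ on $\ell$ vertices with $|\partial U|\ge\eta|U|$ whenever $|U|\le\ell/2$. Here $\partial U$ is the set of edges leaving $U$.

To form $H$, replace each vertex $v$ of $X$ by a triangle $Q_v$, attaching the three edges at $v$ to different corners. Then enlarge one of the $Q_v$ to a clique on four vertices.

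Call a partial map $\tau:E(X)\to\mathbb F_2$ *consistent* if
$$\sum_{e\in\partial U}\tau(e)=\sum_{v\in U}|Q_v|\pmod2$$
for all $U$ with $|U|\le\ell/2$ and $\partial U\subseteq\operatorname{dom}\tau$. The empty map is consistent, and so are restrictions of consistent maps.

If $|\operatorname{dom}\tau|+1\le\eta\ell/4$, a consistent $\tau$ extends consistently to any further edge $e$. Indeed, each $U$ with $|U|\le\ell/2$ and $e\in\partial U\subseteq\operatorname{dom}\tau\cup\{e\}$ prescribes a value for $e$, and expansion gives $|U|\le\ell/4$. For two such sets, the sum of their equations is the equation of their symmetric difference, which $\tau$ satisfies. So all prescribed values agree.

Suppose a consistent $\tau$ is defined on the three edges at $v$. Then an even number of vertices of $Q_v$ lie on no edge of value 1. Pair them up in a fixed way that depends only on the three values. These pairs and the edges of value 1 at $v$ form a matching $M_v(\tau)$ covering $Q_v$.

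Call $\pi$ *good* if there is a consistent $\tau$ such that, for each $Q_v$ met by $\pi$, the map $\tau$ is defined on the edges at $v$ and all edges of $\pi$ meeting $Q_v$ lie in $M_v(\tau)$. The empty matching is good, and property 1 is immediate.

For property 2, restrict $\tau$ to the at most $6|\pi|$ edges needed. Let $w\in Q_v$. Extend $\tau$ to the edges at $v$, and let $f$ be the edge of $M_v(\tau)$ at $w$. If $f$ leads to another clique $Q_{v'}$, extend $\tau$ to the edges at $v'$ as well, so that $f\in M_{v'}(\tau)$. An edge of $\pi$ meeting $f$ would lie in one of these matchings together with $f$. It would thus equal $f$, contrary to the choice of $w$. Hence $\pi\cup\{f\}$ is a good matching. The extensions exist if $6(|\pi|+1)\le\eta\ell/4$, so $\gamma=\eta/96$ suffices. ∎

Fix such a graph $H$ with $m<n$. A *restriction* $\rho=(\iota,\nu)$ consists of an injection $\iota:V(H)\to[n]$ and a perfect matching $\nu$ of the other $n-m$ points. Let $G_\rho=\nu\cup\iota(E(H))$. A *position* is a matching $\pi$ with $\nu\subseteq\pi\subseteq G_\rho$. Its *size* is $|\pi\setminus\nu|$, and it is *good* if $\iota^{-1}(\pi\setminus\nu)$ is good. A term $T$ is *compatible* with $\pi$ if $T\cup\pi$ is a position.

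Let $F$ be a list of terms with at most $k$ edges each. A *run* of $F$ is a sequence of positions $\nu=\pi_0\subseteq\dots\subseteq\pi_r$ such that for each $j\in[r]$:

- some term of $F$ is compatible with $\pi_{j-1}$, and for the first such term $T_j$ the set $\lambda_j=T_j\setminus\pi_{j-1}$ is non-empty;
- $\pi_j\setminus\pi_{j-1}$ is a minimal cover of the points of $\lambda_j$.

The *weight* of the run is $\sum_j|\lambda_j|$. The size of $\pi_r$ is at most twice the weight.

Switching lemmas for matchings go back to [16, 12], and versions for sparse graphs appear in [7, 10]. We use Razborov's encoding method as presented in [2].

**Lemma A.4.** *Under a uniformly random restriction, the probability that $F$ has a run of weight $s$ is at most $\big(128km/(n-m)\big)^s$.*

*Proof.* For each restriction with such a run, fix one. The points of $\lambda_j$ are uncovered in $\pi_{j-1}$ and covered in $\pi_j$. Therefore
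$$\alpha_j=\pi_{j-1}\cup\lambda_j\cup\dots\cup\lambda_r$$
is a position for each $j\in[r]$. Let $\iota^*$ be $\iota$ restricted to the $m-2s$ vertices whose images are not covered by $\alpha_1$.

We encode $\rho$ by $(\iota^*,\alpha_1)$ and one record for each edge of $\lambda_1,\dots,\lambda_r$, in this order. The record for an edge of $\lambda_j$ gives:

- its index in $T_j$, and whether it is the last edge of $\lambda_j$ (at most $2k$ options);
- the preimages of its smaller and its larger point, which are adjacent in $H$ (at most $4m$ options);
- for both preimages, the neighbour in $H$ to which $\pi_j$ matches them (at most $16$ options).

The encoding is injective. Suppose that $\alpha_j$ is known. It includes $T_j$, and every term it includes is compatible with $\pi_{j-1}$. So $T_j$ is the first term included in $\alpha_j$. The records now give $\lambda_j$, the preimages of its points, and the preimage of $\pi_j\setminus\pi_{j-1}$. A point of $\pi_j\setminus\pi_{j-1}$ lies on no earlier $\lambda_i$, as $\pi_{j-1}$ does not cover it. It lies on no later $\lambda_i$, as $\pi_j$ covers it. So it is a point of $\lambda_j$ or is located by $\iota^*$. We thus know $\pi_j\setminus\pi_{j-1}$, and exchanging $\lambda_j$ for it in $\alpha_j$ gives $\alpha_{j+1}$. After $r$ steps we know $\iota$ and $\nu=\alpha_1\setminus\bigcup_j\lambda_j$.

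Put $h=(n-m)/2$. There are $n!/(2^hh!)$ restrictions. The records determine the domain of $\iota^*$, and for each domain there are $n!/(2^{h+s}(h+s)!)$ possible pairs $(\iota^*,\alpha_1)$. The ratio of the latter number to the former is at most $(2h)^{-s}$. There are at most $(128km)^s$ sequences of records. ∎

*Proof of Proposition A.2.* Let $m$ be the largest integer with $m\equiv1\pmod6$ and $m\le n/(1024k)$, and let $s=\lfloor\gamma m/7\rfloor$. For large $n$, Lemma A.3 applies, $s=\Theta(n/k)$, and $s\ge k$. Also $128km/(n-m)\le1/4$. Suppose that $\Phi$ has a refutation of length at most $4^{s-1}$. List the terms of each of its clauses in a fixed order.

*Choice of a restriction.* By Lemma A.4, the probability that some clause of the refutation has a run of weight at least $s$ is at most $4^{s-1}\sum_{s'\ge s}4^{-s'}=1/3$.

The graph $G_\rho$ has at most $2n$ edges, and its distribution is invariant under permutations of $[n]$. By counting ordered matchings, it includes a fixed matching of $k$ edges with probability at most $(2n)^k/\binom{n-2k}{2}^k\le(8/n)^k$. So it includes a member of $\mathcal X$ with probability at most $(8/\sqrt n)^k\le1/3$. Fix a restriction for which neither event occurs.

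*Walking through the refutation.* A position *blocks* a literal or clause if no term of it is compatible with the position. Blocking is preserved when the position grows. We walk backwards from the empty clause and maintain a good position $\pi$, of size at most $2s$, that blocks the current clause. Initially $\pi=\nu$.

Let the current clause be the resolvent of $A\vee x$ and $B\vee\neg x$. By Lemma A.3, add at most $k$ edges to obtain a good position $\pi'$ covering $P_x$. Exactly one minimal cover of $P_x$ is compatible with $\pi'$. So $\pi'$ blocks $x$ or $\neg x$, and hence blocks one of the two premises. Call this premise $C$.

To reduce the size again, we build a run of $C$ inside $\pi'$, enlarging $\pi'$ as needed. Start with $\pi_0=\nu$. Suppose that $\pi_{j-1}\subseteq\pi'$ does not block $C$, and let $T_j$ be the first compatible term. Since $\pi'$ blocks $C$, the set $\lambda_j=T_j\setminus\pi_{j-1}$ is non-empty. Add at most $2|\lambda_j|$ edges to $\pi'$ so that it stays good and covers the points of $\lambda_j$. Obtain $\pi_j$ by adding to $\pi_{j-1}$ the edges of $\pi'$ at these points.

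Every run of $C$ has weight below $s$. So the size of $\pi'$ never exceeds $2s+k+2s+2k\le\gamma m$, and all uses of Lemma A.3 are justified. The weight grows in each step, so the process ends with some $\pi_j$ that blocks $C$. This position has size at most $2s$, and it is good because $\pi_j\subseteq\pi'$. We continue from $C$ with $\pi_j$.

The walk ends at a clause $C$ of $\Phi$. Add at most $2k$ edges to obtain a position covering $P_C$. It lies in $G_\rho$, so it includes no member of $\mathcal X$ and therefore satisfies $C$. But it also blocks $C$, a contradiction. ∎

*Proof of Theorem 3.3.* By Lemma 2.1 it suffices to treat the stable encoding. We apply Proposition A.2 with $\kappa=2k$ in place of $k$.

For a matching $\mu$, put $S_\mu=\mu\cup\{g_0,\dots,g_n\}$. In any inert extension of $D_n$, this set is closed and does not attack itself.

For an argument $z$, let $\mu_z$ be the set of edges in $asms(z)$. Call $z$ *void* if $asms(z)$ contains some $u_p$ or $|\mu_z|>\kappa$. For void $z$, let $x_z$ be constantly false, with scope $P_z=\emptyset$. Otherwise give $x_z$ the scope $P_z=\{\min e:e\in\mu_z\}$, and let it be true under the minimal covers that include $\mu_z$. Then a matching $\mu$ satisfies $x_z$ exactly if $z$ is not void and $asms(z)\subseteq S_\mu$. Every other matching covering $P_z$ satisfies $\neg x_z$.

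If $|\mu_z|>\kappa$, fix $\mu'_z\subseteq\mu_z$ with $\kappa$ edges, and put it into $\mathcal X$ if it is a matching. Otherwise let $\mu'_z=\mu_z$. We have $|\mathcal X|\le n^k=n^{\kappa/2}$. It remains to choose the sets $P_C$. In each case below, $\mu$ covers $P_C$ and includes no member of $\mathcal X$.

- (cf) Take $P_C=P_w\cup P_z$. As $S_\mu$ does not attack itself, it cannot include both $asms(w)$ and $asms(z)$.
- (cl) Take $P_C=P_z$. If $\mu$ satisfies $x_z$ and $z$ supports $\{a\}\vdash a$, then $a\in S_\mu$ by closedness. So $\mu$ satisfies $x_a$.
- (q) Take $P_C=\emptyset$, since $x_{g_n}$ is constantly true.
- (st), where some $u_p\in asms(z)$. Take $P_C=\{p\}$. The core argument $\{\mu(p)\}\vdash\overline{u_p}$ attacks $z$, and $\mu$ satisfies its variable.
- (st), otherwise. Take $P_C=\{\min e:e\in\mu'_z\}$. If $\mu'_z\subseteq\mu$, then $\mu'_z$ is a matching outside $\mathcal X$, so $z$ is not void and $\mu$ satisfies $x_z$. If instead $e\in\mu'_z\setminus\mu$, then $f=\mu(\min e)$ clashes with $e$. The core argument $\{f\}\vdash\overline e$ attacks $z$, and $\mu$ satisfies its variable. ∎

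## B Omitted Proofs of Section 3.2

*Proof of Lemma 3.4.* The clauses $\neg x_z\vee x_a$ are instances of (cl). Each $w\in att(z)$ also attacks $\{a\}\vdash a$ for some $a\in asms(z)$. Resolving (sd) for this attack with the clauses $\neg x_d\vee y_w$ gives $\neg x_a\vee y_w$. Resolving these clauses with (df) for $z$ gives a subclause of $x_z\vee\bigvee_{a\in asms(z)}\neg x_a$. ∎

For $0\le i\le n$, let $\chi_i(e)=1$ if $e\subseteq[i]$, and $\chi_i(e)=0$ otherwise. If $i\in e$, $p\in f$, and the edges $e,f$ do not clash, then
$$\chi_i(f)=\chi_{i-1}(f)+\chi_i(e)\,|e\cap\{p\}|.\tag{1}$$
Indeed, if $p\in e$, then $f=e$ and $\chi_{i-1}(f)=0$. If $p\notin e$, then $f$ is disjoint from $e$, so $i\notin f$.

*Proof of Theorem 3.5.* We count in blocks, as in the usual depth-three circuits for parity. Let $b\ge1$, and split $[n]$ into $r=\lceil n/b\rceil$ non-empty intervals $B_1,\dots,B_r$ of at most $b$ points. Let $Z_j$ consist of the arguments
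$$\{g_{\min B_j-1}\}\cup\mu\vdash g_{\max B_j},\qquad\mu\text{ a minimal cover of }B_j.$$
Let $\mathcal F$ consist of the core and all $Z_j$. Then $|\mathcal F|\le2n^3+n^{b+1}$. We refute its complete encoding in $n^{O(b)}2^r$ steps.

*Basic clauses.* Lemma 3.4 and (cf) give $\neg x_e\vee\neg x_f$ for clashing edges. The clauses (q) and (cl) give $x_{g_n}$. For $w=(\{u_p\}\vdash\overline{g_q})$, the set $ctr(w)$ consists of the arguments $\{e\}\vdash\overline{u_p}$ with $p\in e$, whatever $q$ is. So (sd) for $g_n$ yields the disjunction of their variables. With (cl) we obtain
$$\textstyle\bigvee_{e\ni p}x_e\qquad(p\in[n]).\tag{2}$$
With (y) we obtain $y_w$ for all these $w$, and then (df) gives every unit clause $x_{g_q}$.

Next we derive $\bigvee_{z\in Z_j}x_z$ for each $j$. For every choice of edges $e_p\ni p$, where $p\in B_j$, we can derive
$$\textstyle\bigvee_{p\in B_j}\neg x_{e_p}\vee\bigvee_{z\in Z_j}x_z.$$
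If two of the edges clash, this is a superset of a clause above. Otherwise the edges form a minimal cover of $B_j$, and we use Lemma 3.4 and the unit clause for $g_{\min B_j-1}$. Resolving with (2), one point at a time, removes the negative literals. Everything so far takes $n^{O(b)}$ steps.

*Counting.* For $z\in Z_j$ with matching $\mu$, let $\beta_i(z)=\sum_{p\in B_j}\chi_i(\mu(p))\in\mathbb F_2$. For $0\le i\le n$ and $c\in\mathbb F_2^r$ with $\sum_jc_j=1$, put
$$K_{i,c}=\bigvee_{j=1}^r\ \bigvee_{z\in Z_j,\ \beta_i(z)\ne c_j}x_z.$$
For fixed $i$, these clauses say that an even number of points are paired inside $[i]$. We derive them by induction on $i$.

For $i=0$, choose $j$ with $c_j=1$. Since $\beta_0=0$, the clause $K_{0,c}$ is a superset of $\bigvee_{z\in Z_j}x_z$.

For $i\ge1$, fix $c$ and an edge $e\ni i$. Put $c'_j=c_j+\chi_i(e)|e\cap B_j|$. As $|e|=2$, we have $\sum_jc'_j=1$, so $K_{i-1,c'}$ is available. Consider one of its literals $x_z$, with $z\in Z_j$.

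- If an edge of $z$ clashes with $e$, derive $\neg x_z\vee\neg x_e$ and resolve $x_z$ away.
- Otherwise, summing (1) over $B_j$ gives $\beta_i(z)=\beta_{i-1}(z)+\chi_i(e)|e\cap B_j|\ne c_j$. So $x_z$ occurs in $K_{i,c}$.

This yields $\neg x_e\vee K_{i,c}$ for every $e\ni i$, and (2) gives $K_{i,c}$. Each pair $(i,c)$ takes $n^{O(b)}$ steps.

Finally let $c_j=|B_j|\bmod2$. These values sum to 1 because $n$ is odd. Since $\beta_n(z)=c_j$ for all $z\in Z_j$, the clause $K_{n,c}$ is empty.

*Parameters.* Take $b=k-2\ge k/2$. Then $|\mathcal F|\le3n^{k-1}\le n^k$. The length is $2^{O(k\log n+n/k)}$, and $k\log n\le n/k$. Lemma 2.1 gives the stable case. ∎

*Proof of Corollary 3.6.*

1. Apply Theorem 3.3 with $k=4$. For the upper bound, take $b=1$ in the previous proof, which selects just the core.
2. Let $h=(n-1)/2$. There are at least $h!$ matchings $\mu$ with $h$ edges that pair each point of $[h]$ with a point outside $[h]$. No argument $\{g_0\}\cup\mu\vdash g_h$ is expendable or derivation redundant.
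3. Let $k_0=\lfloor\sqrt{n/\log n}\rfloor$. Theorem 3.5 with $k_0$ gives the upper bound. Every selection has more than $n^{k_0}$ arguments or, by Theorem 3.3, length at least $2^{\varepsilon n/k_0}$. This lower bound also holds for inert extensions.
4. Suppose that the cost is at most $2^{C\sqrt{n\log n}}$, and let $k$ be least with $|\mathcal F|\le n^k$. Either $k>k_0$, or Theorem 3.3 gives $k\ge(\varepsilon/C)\sqrt{n/\log n}$. In both cases $|\mathcal F|>n^{k-1}=2^{\Omega(\sqrt{n\log n})}$, while the core has at most $2n^3$ arguments. ∎

## C Omitted Proofs of Sections 3.3 and 4

We use two published results on Res(2), the extension of resolution whose lines are 2-DNFs.

- There are CNFs $\Phi_n$ of size $n^{O(1)}$ with Res(2) refutations of size $n^{O(1)}$ and $len(\Phi_n)\ge2^{n^{\Omega(1)}}$ [18].
- Suppose a CNF has a Res(2) refutation of size $s$. Add a new variable, with its defining clauses, for each conjunction of two literals. The result has a resolution refutation of size polynomial in $s$ [1].

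*Proof of Theorem 3.7.* Let $\Phi'$ be $\Phi_n$ together with the clauses $\ell\vee\ell^c$, where $\ell^c$ is the complement of the literal $\ell$. The assumptions of $E_n$ are all literals, one assumption $u_C$ for each $C\in\Phi'$, and $g,h_0,h_1$. Each has its own fresh contrary, and there is one further atom $t$. The query is $g$. For all literals $\ell$ and all $C\in\Phi'$, the rules are
$$\overline\ell\gets\ell^c,\qquad\overline{u_C}\gets\ell\ \ (\text{if }\ell\in C),\qquad\overline g\gets u_C,$$
$$h_1\gets h_0,\ell,\qquad t\gets h_1,\ell,\qquad t\gets h_0.$$
This ABAF is atomic and acyclic. Apart from one argument per assumption and per rule, its only arguments are
$$z_{\ell,\ell'}=(\{h_0,\ell,\ell'\}\vdash t).$$
These are expendable. They are derivation redundant because $\{h_0\}\vdash t$. They are assumption redundant because all their trees pass through $h_1$.

*Upper bound.* As in the proof of Theorem 3.5, the complete encoding of $\mathcal F_{E_n}$ yields, in polynomially many steps, $\neg x_\ell\vee\neg x_{\ell^c}$ for all $\ell$ and $\bigvee_{\ell\in C}x_\ell$ for all $C\in\Phi'$. In particular it yields $x_{\ell^c}\leftrightarrow\neg x_\ell$. The clause (df) for $h_0$ is the unit $x_{h_0}$, so Lemma 3.4 gives $x_{z_{\ell,\ell'}}\leftrightarrow x_\ell\wedge x_{\ell'}$. We thus derive a copy of $\Phi_n$ with a variable for each conjunction of two literals. By the two cited results it has a polynomial refutation.

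*Lower bound.* Each of the three removals deletes all $z_{\ell,\ell'}$. Every remaining argument has at most one literal among its assumptions. In the stable encoding, replace $x_z$ by false if $asms(z)$ contains some $u_C$, by $\ell$ if it contains the literal $\ell$, and by true otherwise.

The clause (st) for an argument with assumption $u_C$ becomes $C$. For an argument with assumption $\ell$ it becomes $\ell\vee\ell^c$. In every attack, either one of the two arguments uses some $u_C$, or the two use complementary literals. So (cf) becomes true or tautological. The same holds for (cl), because $cl(S)\subseteq S\cup\{h_1\}$. All remaining clauses become true. Hence $len_{stb}(\mathcal F)\ge len(\Phi_n)$.

Lemma 2.1 transfers each of the two bounds to the other semantics. ∎

*Proof of Theorem 4.1.* (1) It remains to bound $len(dir(E_n))$. Replace $v_\ell$ by $\ell$ and $v_{\overline\ell}$ by $\ell^c$. Set the variables of all $u_C$ and of $\overline g,\overline{h_0},\overline{h_1}$ to false, and those of all other atoms to true. Replace $v_r$ by the conjunction of the images of its body atoms, which is a literal or a constant. The clause $v_p\to\bigvee_rv_r$ for $p=\overline{u_C}$ becomes $C$. For $p=t$ it becomes true, because of the rule $t\gets h_0$. All other clauses become true or tautological. So $len(dir(E_n))\ge len(\Phi_n)$.

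(2) Obtain $D_n^+$ by adding atoms $t_{i,p,c}$, for $0\le i,p\le n$ and $c\in\mathbb F_2$, with the rules
$$t_{i,0,0}\gets,\qquad t_{i,p,c+\chi_i(f)}\gets t_{i,p-1,c},\,f\quad(p\in f).$$
This is an acyclic inert extension of size $O(n^3)$. The lower bound on the cost was shown in item 3 of the proof of Corollary 3.6.

To refute $dir(D_n^+)$, we write atoms for their variables. The encoding yields $\neg e\vee\neg f$ for clashing edges. From $g_n$ we obtain in turn $\neg\overline{g_n}$, $\neg u_p$, $\overline{u_p}$, and $\bigvee_{e\ni p}e$. Since $\chi_n=1$ and $\chi_0=0$, induction on $p$ gives the unit clauses $t_{n,p,p\bmod2}$ and $\neg t_{0,p,1}$.

Now fix $i\ge1$ and an edge $e\ni i$, and put $\delta_p=\chi_i(e)|e\cap[p]|\in\mathbb F_2$. By induction on $p$ we derive, for both values of $c$,
$$\neg e\vee\neg t_{i,p,c}\vee t_{i-1,p,c+\delta_p}.\tag{3}$$
For $p=0$, the atom $t_{i-1,0,0}$ is a fact and $t_{i,0,1}$ has no rule.

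For $p\ge1$, let $r$ be a rule with head $t_{i,p,c}$ and body $t_{i,p-1,c'},f$. We derive $\neg e\vee\neg v_r\vee t_{i-1,p,c+\delta_p}$ in constantly many steps. If $f$ clashes with $e$, this is immediate. Otherwise we combine (3) for $p-1$ and $c'$ with the rule whose body is $t_{i-1,p-1,c'+\delta_{p-1}},f$. By (1), the head of that rule is $t_{i-1,p,c+\delta_p}$. Resolving the resulting clauses with $t_{i,p,c}\to\bigvee_rv_r$ gives (3).

We have $\delta_n=0$. So resolving (3) for $p=n$ with $\bigvee_{e\ni i}e$ gives $\neg t_{i,n,1}\vee t_{i-1,n,1}$ for every $i\ge1$. These clauses contradict $t_{n,n,1}$ and $\neg t_{0,n,1}$. There are $O(n^4)$ tuples $(i,e,p,f)$, so the length is $O(n^4)$. ∎
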